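\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Ms}{\mathbf{M}}
\newcommand{\ca}{\mathrm{cart}_k}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}

\title{Cartesian maps, quasiconvexity, and a quadratic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Polyconvex integrands which are superlinear in the minors have minimizers among Cartesian maps between manifolds. We extend this to all superlinear suprema of Morrey quasiconvex functions dominated by the minors, provided that the integrand controls a Young function $\Phi$ of the differential with $\int^\infty\Phi(s)s^{-3}ds=\infty$. This threshold does not depend on the dimensions, and it is sharp. Without it, existence holds under a stronger form of quasiconvexity.

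\medskip
\noindent\textbf{R\'esum\'e.}
L'existence d'applications cart\'esiennes minimisantes s'\'etend \`a une classe d'int\'egrandes quasiconvexes, sous une condition de croissance optimale et ind\'ependante des dimensions.

\medskip
\noindent\textbf{Riassunto.}
L'esistenza di mappe cartesiane minimizzanti si estende a una classe di integrandi quasiconvessi, sotto una condizione di crescita ottimale e indipendente dalle dimensioni.

\section{Introduction}

Let $N$ be the interior of a compact connected Riemannian $n$-manifold with non-empty boundary, and let $M$ be a complete connected Riemannian $m$-manifold. Fix $k\in\{1,\dots,\min(n,m)\}$. For a linear map $v$ between Euclidean spaces, put
$$r_k(v)=1+\|v\|+\|\wedge_2v\|+\dots+\|\wedge_kv\|.$$
We look for minimizers of
$$I(u)=\int_NL(t,u(t),du_t)\,dt$$
among the Cartesian maps of Giaquinta, Modica and Sou\v cek \cite{GMS}, in the form given to them by Bernard and Bessi \cite{BB}.

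Call a function of $v$ \emph{$k$-affine} if it is affine in $(v,\wedge_2v,\dots,\wedge_kv)$. Let $\mN_k$ be the set of continuous functions $F(t,x,v)$ which are $k$-affine in $v$, vanish for $t$ outside a compact subset of $N$, satisfy $|F|\le Cr_k$, and have integral zero along every $C^1$ map. Then $\ca(N,M)$ consists of the maps $u\in W^{1,1}(N,M)$ with $r_k(du)\in L^1$ along which every $F\in\mN_k$ has integral zero. Such a map belongs to $\ca(N,M;u_0)$ if $\chi\circ u$ and $\chi\circ u_0$ have the same trace for each bounded smooth $\chi:M\to\R$ with bounded differential. The hypotheses on $L$ are of three kinds.

\medskip
\noindent\textbf{Convexity:}
An integrand is \emph{$k$-convex} if each $L_{t,x}=L(t,x,\cdot)$ is a convex function of $(v,\dots,\wedge_kv)$. A function $f:\mL(\R^n,\R^m)\to\R$ is \emph{of order $k$} if it is continuous and $|f|\le Cr_k$. Such a function is \emph{quasiconvex}, in the usual sense of Morrey \cite{Mo}, if
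\begin{equation}\tag{Q}\label{Q}
\int_{\R^n}\big(f(a+dw_t)-f(a)\big)\,dt\ge0\qquad\text{for all }a\in\mL(\R^n,\R^m)
\end{equation}
whenever $w$ is Lipschitz and compactly supported. We call it \emph{Cartesian quasiconvex} if \eqref{Q} holds for every \emph{test map}, that is, for every bounded compactly supported $w:\R^n\to\R^m$ which is in $\ca$ on each ball. Both notions are invariant under linear changes of coordinates, so they make sense on $\mL(T_tN,T_xM)$.

\medskip
\noindent\textbf{Regularity:}
A \emph{normal integrand} is a Borel function $L:J^1(N,M)\to\R\cup\{+\infty\}$ on the space of $1$-jets which is lower semi-continuous in $(x,v)$ for almost every $t$.

\medskip
\noindent\textbf{Coercivity:}
The integrand is \emph{$k$-superlinear} if $L\ge\vartheta(r_k)$ for a convex non-decreasing $\vartheta$ with $\vartheta(s)/s\to\infty$. A \emph{Young function} is a convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. We shall use the condition
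\begin{equation}\tag{D}\label{D}
\int_1^\infty\frac{\Phi(s)}{s^3}\,ds=\infty .
\end{equation}
It holds if $\Phi$ grows like $s^2$ or $s^2/\log s$, and fails for $s^p$ with $p<2$.

\medskip
The main theorem of \cite{BB} gives a minimizer when $L$ is normal, $k$-superlinear and $k$-convex. We weaken the last hypothesis, still without any upper bound on $L$.

\begin{thm}\label{main}
Let $L$ be a $k$-superlinear normal integrand, and let $u_0\in\ca(N,M)$ satisfy $I(u_0)<\infty$. Assume one of the following.
\begin{itemize}
\item[(a)] For almost all $t$ and all $x$, $L_{t,x}$ is a supremum of Cartesian quasiconvex functions of order $k$.
\item[(b)] For almost all $t$ and all $x$, $L_{t,x}$ is a supremum of quasiconvex functions of order $k$. Moreover, $L\ge\Phi(\|v\|)-C$ for a Young function $\Phi$ satisfying \eqref{D}.
\end{itemize}
Then $I$ attains its minimum on $\ca(N,M;u_0)$.
\end{thm}

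Case (a) contains the theorem of \cite{BB}, see Section \ref{proofmain}. The main point is case (b). It applies for instance to $L=P+f$, where $P\ge c\|v\|^2-C$ is any integrand allowed in \cite{BB}, and $f$ is a Carath\'eodory integrand, quasiconvex in $v$, with $0\le f\le Cr_k$. The term $P$ may take the value $+\infty$, as it does in elasticity. The term $f$ may be the quasiconvex envelope of any non-negative function of order $k$, and may grow like $\|v\|^k$.

For such sums the hypotheses are optimal. Let $B$ be the open unit ball of $\R^n$, and let $f\ge0$ be of order $k$. Say that $f$ is \emph{$\Phi$-admissible} if the integral of $P+f$ has a minimizer in $\ca(B,\R^m;u_0)$ for every continuous, $k$-convex, $k$-superlinear $P$ with $P\ge c\Phi(\|v\|)$ for some $c>0$, and every linear $u_0$ of finite energy.

\begin{thm}\label{sharp}
Let $\Phi$ be a Young function.
\begin{enumerate}
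\item If $\Phi=0$, then $f$ is $\Phi$-admissible if and only if it is Cartesian quasiconvex.
\item If \eqref{D} holds, then $f$ is $\Phi$-admissible if and only if it is quasiconvex.
\item If \eqref{D} fails, $k\ge2$ and $m\ge8$, then some quasiconvex $f\ge0$ of order $2$ is not $\Phi$-admissible.
\end{enumerate}
\end{thm}

Existence for polyconvex integrands goes back to Ball \cite{Ba} and, under superlinear growth in the minors, to \cite{GMS}. For quasiconvex integrands, the theorem of Acerbi and Fusco \cite{AF} gives minimizers when the exponent of growth $q$ equals the exponent of coercivity $p$. These integrands are suprema of quasiconvex functions of linear growth by a result of Kristensen \cite{Kr}, so they also fall under (a). When $q>p$, semi-continuity is known along sequences of $W^{1,q}$ maps under restrictions such as $q<np/(n-1)$ \cite{FM}, or $q\le p+1$ with structure conditions \cite{Ma2}. This leads to minimizers of a relaxed functional. In case (b) we may have $p=2$ and $q=n$, and it is $I$ itself which is minimized. Section \ref{beyond} gives an integrand covered by (b) which cannot be obtained by combining polyconvexity with \cite{AF}. Another approach is to assume Jensen's inequality for the limiting Young measures, as in \cite{Pe} and \cite[Section 4.5]{BB}. Here that inequality is deduced from Morrey's condition.

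We do not claim that every quasiconvex integrand is a supremum of the kind required in (b). We also leave open whether the last assertion of Theorem \ref{sharp} holds for $2\le m\le7$.

Several ideas are borrowed. Localization and separation are used as in Kinderlehrer and Pedregal \cite{KP}. Truncation in the target as a means of controlling minors appears in \cite{Ma1,FH}. Testing quasiconvexity with singular maps is due to Ball and Murat \cite{BM}. Conditions like \eqref{D} are familiar in the theory of Jacobians \cite{KK}. The passage from (a) to (b) combines a theorem of White \cite{W1} with an induction over skeleta in the manner of \cite{Be}. The counterexample joins the commutator singularity of \cite{GMS,Ma1} to waves introduced by \v Sver\'ak \cite{Sv}. Campos Cordero, Kalayanamit and Kristensen \cite{CKK} have recently used the same waves for a different purpose, and they too recover the phases from an average at a suitable scale.

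In Section \ref{local} we reduce Jensen's inequality to \eqref{Q} for test maps. In Section \ref{approx} we replace test maps by Lipschitz maps. Section \ref{rigid} builds quasiconvex functions which detect a given singularity. The theorems are proved in Section \ref{conclusion}, and the Appendix states the results that we quote.

\subsection{Some notation}

Expanding the minors gives
\begin{equation}\label{alg}
r_k(a+bvc)\le Cr_k(v),
\end{equation}
where $C$ depends only on the dimensions and on a bound for the linear maps $a,b,c$. Since minors are affine along lines of rank one,
\begin{equation}\label{rankone}
r_k(v+e)\le C(1+\|e\|)r_k(v)\qquad\text{if }e\text{ has rank at most one.}
\end{equation}
We fix a smooth compactly supported $\Theta:\R^m\to\R^m$ with $\Theta(x)=x$ for $|x|\le1$, and set $\Theta_\epsilon(x)=\epsilon\Theta(x/\epsilon)$. Thus $|\Theta_\epsilon|\le C\epsilon$ and $\|d\Theta_\epsilon\|\le C$. We write $Q=(-\frac12,\frac12)^n$, $B_\rho=\rho B$, and $\Ms$ for the mass of a current.

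\section{Localization}\label{local}

\subsection{Closed maps}

Let $\Omega\subset\R^n$ be open. We call $u\in W^{1,1}_{loc}(\Omega,\R^m)$ \emph{closed} if $r_k(du)$ is locally integrable and
$$d(u^*\chi)=u^*d\chi$$
in the sense of distributions, for each smooth compactly supported form $\chi$ on $\R^m$ of degree at most $k-1$. This is a local property. If $u$ is bounded, the condition on the support of $\chi$ can be dropped.

\begin{lem}\label{closed}
\begin{enumerate}
\item If $u$ is closed, so are $u+at$ and $\Theta_\epsilon\circ u$. If $u$ is also bounded, then $\Psi(t,u(t))$ is closed for each smooth $\Psi:\Omega\times\R^m\to\R^m$.
\item If $u\in\ca(N,M)$, if $\iota:\Omega\to N$ is a chart, and if $\kappa:M\to\R^m$ is smooth and compactly supported, then $\kappa\circ u\circ\iota$ is closed.
\item If $\Omega$ is a ball, $u\in W^{1,1}(\Omega,\R^m)$ and $r_k(du)\in L^1$, then $u$ is closed if and only if $u\in\ca(\Omega,\R^m)$.
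\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ be closed and put $g=(Id,u)$. The identity
\begin{equation}\label{graph}
d(g^*\beta)=g^*d\beta
\end{equation}
holds for $\beta=\alpha\wedge\chi$, with $\alpha$ a smooth form on $\Omega$ and $\chi$ as above. By $C^1$ approximation of the coefficients, it holds for each smooth form $\beta$ on $\Omega\times\R^m$ whose terms contain at most $k-1$ differentials $dx$, and which vanishes for large $|x|$, locally uniformly in $t$. The last condition is not needed if $u$ is bounded. We obtain the first assertion by applying \eqref{graph} to the pull-backs of $\chi$, after subtracting a constant in degree zero if necessary.

Let $\alpha$ and $\chi$ be compactly supported forms on a chart of $N$ and on $M$, with $\deg\chi\le k-1$ and $\deg\alpha+\deg\chi=n-1$. Restricted to graphs, the form $d(\alpha\wedge\chi)$ defines an element of $\mN_k$, by Stokes' theorem. This proves the second assertion and the ``if'' part of the third.

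Conversely, let $u$ be closed and $F\in\mN_k$. We must show that $\int F(t,u,du)\,dt=0$. Replacing $u$ by $\Theta_R\circ u$ and letting $R\to\infty$, we may assume by dominated convergence that $u$ is bounded. Write $F(t,w,dw)\,dt=(Id,w)^*\omega$, where $\omega$ is a continuous $n$-form, compactly supported in $t$, with at most $k$ differentials $dx$ in each term. Small translates of $\omega$ also have integral zero on all $C^1$ graphs, so by mollification we may assume that $\omega$ is smooth.

Varying the graph shows that, for each vertical vector $Y$, the form $i_Yd\omega$ vanishes on every $n$-plane which is a graph. These planes are dense, so $i_Yd\omega=0$. As $d\omega$ has degree $n+1$, it follows that $d\omega=0$. The homotopy $(t,sx)$ now gives $\omega=\omega_0+d\beta$. Here $\omega_0$ is the pull-back of $\omega$ by $(t,x)\mapsto(t,0)$, while $\beta$ is compactly supported in $t$ and has at most $k-1$ differentials $dx$. The integral of $g^*\omega_0$ is that of $\omega$ on the graph of $0$, so it vanishes. The integral of $g^*d\beta$ vanishes by \eqref{graph}.
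\end{proof}

\subsection{Thin tails}

We say that a map $u$ has a \emph{thin tail} if
$$\liminf_{\lambda\to\infty}\ \lambda\int_{\{\|du\|>\lambda\}}\|du\|\,dt=0 .$$
If $u$ has a thin tail and $\|dw\|\le C(1+\|du\|)$, then so does $w$.

\begin{lem}\label{tail}
If $\Phi$ satisfies \eqref{D} and $\Phi(\|du\|)$ is integrable, then $u$ has a thin tail.
\end{lem}

\begin{proof}
The function $\psi(s)=\Phi(s)/s$ is continuous and non-decreasing. Suppose that $\int_{\{\|du\|>\lambda\}}\|du\|\ge c/\lambda$ for all $\lambda\ge\lambda_0$, with $c>0$. Fubini's theorem gives
$$\int\|du\|\,\psi(\|du\|)\,dt\ge c\int_{\lambda_0}^\infty\frac{d\psi(\lambda)}{\lambda}
=c\int_{\lambda_0}^\infty\frac{\psi(s)-\psi(\lambda_0)}{s^2}\,ds=\infty .\qedhere$$
\end{proof}

\subsection{Jensen's inequality}

The phrase ``$(u_j)$ generates $(u,\Gamma)$'' is defined in item A1 of the Appendix.

\begin{prop}\label{jensen}
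Let $u_j\in\ca(N,M)$ generate $(u,\Gamma)$. For almost every $t$, the inequality
$$f(du_t)\le\int f\,d\Gamma_t$$
holds for all Cartesian quasiconvex $f$ of order $k$. If each $u_j$ has a thin tail, it holds for all $f$ of order $k$ which satisfy \eqref{Q} for the test maps with a thin tail.
\end{prop}

\begin{proof}
Take a relatively compact chart $\iota$ of $N$, and a smooth compactly supported $\kappa:M\to\R^m$ which is a chart on some open set. The maps $\kappa\circ u_j\circ\iota$ are bounded and closed, and they have thin tails if the $u_j$ do. They generate $\kappa\circ u\circ\iota$ together with the images of the measures $\Gamma_t$ by $v\mapsto d\kappa\circ v\circ d\iota$. Countably many pairs of charts cover $N\times M$. We may therefore assume that the $u_j$ are bounded closed maps from a ball of $\R^n$ to $\R^m$.

Almost every $t_0$ has the following two properties as $s\to0$, with $a=du_{t_0}$.
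\begin{itemize}
\item The maps $y^s(t)=s^{-1}(u(t_0+st)-u(t_0))-at$ tend to $0$ in measure on $Q$.
\item For every $f$ of order $k$, the functions $t\mapsto\int f\,d\Gamma_{t_0+st}$ tend to $\int f\,d\Gamma_{t_0}$ in $L^1(Q)$.
\end{itemize}
The first is approximate differentiability. For the second, it is enough that $t_0$ be a Lebesgue point for $f=r_k$ and for a countable dense family of compactly supported functions. Indeed $|f-\zeta f|\le C(r_k-\zeta r_k)$ for each cut-off function $\zeta$ with values in $[0,1]$.

Fix such a point, and let $f$ be as in the statement. Choose $\phi\in C_c^\infty(Q,[0,1])$ equal to $1$ on an open cube $Q'$, and then $\epsilon$ with $\epsilon\|d\phi\|\le1$. Put
$$y_j^s(t)=s^{-1}(u_j(t_0+st)-u(t_0))-at,\qquad w=\phi\,\Theta_\epsilon(y_j^s).$$
By Lemma \ref{closed}, $w$ is a test map. We have $a+dw_t=H(t,y_j^s(t),du_j(t_0+st))$, where
$$H(t,y,v)=a+\phi(t)\,d\Theta_\epsilon(y)(v-a)+\Theta_\epsilon(y)\otimes d\phi_t .$$
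In particular $w$ has a thin tail if $u_j$ does. By \eqref{alg}, $|f(H)|\le Cr_k(v)$, with $C$ independent of $\phi$ and $\epsilon$. We apply \eqref{Q} to $w$ and let $j\to\infty$, which gives
$$f(a)\le\int_Q\int f\big(H(t,y^s(t),v)\big)\,d\Gamma_{t_0+st}(v)\,dt .$$
Now $H=v$ when $t\in Q'$ and $|y|<\epsilon$. Letting $s\to0$, we obtain
$$f(a)\le\int f\,d\Gamma_{t_0}+C|Q\setminus Q'|\int r_k\,d\Gamma_{t_0}.$$
Finally we let $Q'$ exhaust $Q$.
\end{proof}

\section{From test maps to Lipschitz maps}\label{approx}

In this section $k\ge2$, and $w$ is a test map with a thin tail.

\begin{prop}\label{lusin}
There are compactly supported Lipschitz maps $z$ for which
$$\int_{\{z\ne w\}}\big(r_k(dz)+r_k(dw)\big)\,dt$$
is arbitrarily small.
\end{prop}

Since $dz=dw$ almost everywhere on $\{z=w\}$, and $|f(a+v)|\le Cr_k(v)$, we deduce:

\begin{cor}\label{morrey}
A quasiconvex function of order $k$ satisfies \eqref{Q} for every test map with a thin tail.
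\end{cor}

The rest of the section proves Proposition \ref{lusin}. The tail is used only on the two-dimensional faces of a grid. On higher faces, White's theorem turns the homological information carried by a closed map into actual extensions. This is why \eqref{D} does not involve $n$ or $k$.

Fix Borel representatives of $w$ and $dw$ which vanish outside a ball $B_R$, with $w$ bounded, and put $\Omega=B_{R+1}$. We first prove a weighted estimate.

\begin{lem}\label{weight}
There is a constant $C_0=C_0(n)$ with the following property. For each bounded uniformly continuous $g:\R^n\times\R^m\to[0,\infty)$ and each $\delta>0$, some Lipschitz map $z$ with compact support in $\Omega$ satisfies
$$\int_\Omega g(t,z)\,r_k(dz)\,dt\le C_0\int_\Omega g(t,w)\,r_k(dw)\,dt+\delta .$$
\end{lem}

\begin{proof}
\emph{Step 1: two sequences.}
We may assume that the support of $w$ is a compact subset of $B_R$. By A2 and the thin tail, there are $\lambda_i\to\infty$ and $C\lambda_i$-Lipschitz maps $w_i$ with $\lambda_i^2|\{w_i\ne w\}|\to0$. We project $w_i$ onto a closed ball containing the range of $w$, and multiply by a fixed cut-off function equal to $1$ on the support of $w$. In this way we arrange that $w_i=0$ outside $B_R$.

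Let $E_i$ be the set where $(w_i,dw_i)$ is undefined or differs from $(w,dw)$. As $r_2(dw_i)\le C\lambda_i^2$, after passing to a subsequence we have
$$\sum_i\int_{E_i}\big(r_2(dw_i)+r_2(dw)\big)\,dt<\infty .$$
By A2 there is also a sequence of $C^1$ maps which agree with $w$, together with their differentials, outside sets whose measures have a finite sum.

\smallskip
\emph{Step 2: the grid.}
Consider the cubical grid with vertices $\xi+h\Z^n$, where $h$ is small and $\xi\in[0,h)^n$. Integrals on a face are taken with respect to the Hausdorff measure of its dimension. For a Borel function $G\ge0$,
\begin{equation}\label{mean}
h^{-n}\int_{[0,h)^n}\sum_{\dim\sigma=l}h^{n-l}\Big(\int_\sigma G\Big)\,d\xi=\binom nl\int_{\R^n}G\,dt .
\end{equation}
For an oriented face $\sigma$ of dimension $l\le k$, write $J_\sigma w=\|\wedge_l(dw|_\sigma)\|$ and $T_\sigma(\chi)=\int_\sigma w^*\chi$. For almost every $\xi$, the function $r_k(dw)$ is integrable on all faces, the $w_i$ are differentiable almost everywhere on all faces, and the following hold.
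\begin{itemize}
\item[(i)] On each $2$-face, $\int_{\sigma\cap E_i}(r_2(dw_i)+r_2(dw))\to0$.
\item[(ii)] On each face, $(w,dw)$ agrees with $(y,dy)$ for some $C^1$ map $y$ outside a set of arbitrarily small measure.
\item[(iii)] If $1\le\dim\sigma\le k$, then $\partial T_\sigma$ is the sum of the $T_\tau$ over the oriented faces $\tau$ of $\partial\sigma$.
\end{itemize}
Properties (i) and (ii) follow from Step 1 and \eqref{mean}. To get (iii), mollify the identity $d(w^*\chi)=w^*d\chi$, apply Stokes' theorem on $\sigma$, and pass to the limit in $L^1(d\xi)$. It suffices to do this for the countably many polynomial forms $\chi$ with rational coefficients. By (ii) and (iii), the $T_\sigma$ are integral currents with compact support.

\smallskip
\emph{Step 3: the induction.}
For a bounded continuous $G:\R^m\to[0,\infty)$, set
$$e(\sigma,G)=\sum_{\tau\subset\sigma}h^{-\dim\tau}\int_\tau G(w)\,r_k(dw),$$
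where $\tau$ runs over all faces of $\sigma$, including $\sigma$. We construct Lipschitz maps $z_i$ on the successive skeleta. They will vanish on the faces which miss $\bar B_R$, and satisfy on each face of dimension $l\ge2$
\begin{align}
&\Ms(z_{i\#}\sigma-T_\sigma)\to0&&\text{if }l\le k,\label{mass}\\
&\limsup_{i\to\infty}\,h^{-l}\int_\sigma G(z_i)\,r_k\big(d(z_i|_\sigma)\big)\le C(n)\,e(\sigma,G)&&\text{for all }G.\label{energy}
\end{align}
On the $2$-skeleton we take $z_i=w_i$, and both properties follow from (i). They are obvious on the faces which miss $\bar B_R$. Let $\sigma$ be one of the finitely many other faces, of dimension $l\ge3$, and assume that $z_i$ has been defined on $\partial\sigma$.

We first choose a provisional Lipschitz extension $y_i$ to $\sigma$. If $l>k$, any extension will do. If $l\le k$, we claim that it can be chosen so that
\begin{equation}\label{fill}
\Ms(y_{i\#}\sigma-T_\sigma)\to0,\qquad\int_\sigma G(y_i)J_\sigma y_i\to\int_\sigma G(w)J_\sigma w\quad\text{for all }G.
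\end{equation}
Let $\epsilon>0$. By (ii), there are a $C^1$ map $y$ and a compact set $K$ in the interior of $\sigma$ such that $(y,dy)=(w,dw)$ on $K$ and $\int_{\sigma\setminus K}J_\sigma w<\epsilon$. Choose a finite union $D$ of pairwise disjoint closed cubes in the interior of $\sigma$ with $\int_{D\triangle K}J_\sigma y<\epsilon$. Then
$$\Ms(y_\#D-T_\sigma)\le2\epsilon,\qquad\Big|\int_DG(y)J_\sigma y-\int_\sigma G(w)J_\sigma w\Big|\le2\epsilon\sup G .$$
By (iii) and \eqref{mass} in dimension $l-1$, the mass of the cycle $z_{i\#}\partial\sigma-\partial T_\sigma$ tends to zero. By A3, this cycle is the boundary of an integral current $S_i$ with $\Ms(S_i)\to0$.

The set $X=\sigma\setminus\mathrm{int}\,D$ is a compact connected oriented $l$-manifold with boundary. The map equal to $z_i$ on $\partial\sigma$ and to $y$ on $\partial D$ sends $\partial X$ to $\partial(T_\sigma+S_i-y_\#D)$. Since $l\ge3$, White's theorem A4 extends it, for large $i$, to a Lipschitz map on $X$ of mapping area less than $3\epsilon$. We complete this map by $y$ on $D$. Letting $\epsilon$ tend to zero slowly with $i$ gives \eqref{fill}.

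We have no control on the lower minors of $y_i$, so we shrink it. Put the origin at the centre of $\sigma$. For $0<\rho<1$, let $\pi_\rho:\sigma\to\sigma$ be $t/\rho$ on $\rho\sigma$, and the radial projection onto $\partial\sigma$ elsewhere. Set $z_i=y_i\circ\pi_\rho$. This changes neither the boundary values nor the current, so \eqref{mass} holds.

On $\sigma\setminus\rho\sigma$, write $t=s\theta$ with $\theta\in\partial\sigma$. There $dz_i$ has rank at most $l-1$, we have $\|d\pi_\rho\|\le C/s$, and the volume element is $\frac h2s^{l-1}ds\,d\theta$. Hence, independently of $\rho$,
$$\int_{\sigma\setminus\rho\sigma}G(z_i)\,r_k(dz_i)\le Ch\int_{\partial\sigma}G(z_i)\,r_k\big(d(z_i|_{\partial\sigma})\big).$$
On $\rho\sigma$, the term of order $p$ of $r_k$ contributes $\rho^{l-p}\int_\sigma G(y_i)\|\wedge_pdy_i\|$. We choose $\rho=\rho_i$ so small that the terms with $p<l$ add up to at most $\frac1i\sup G$. The term $p=l$ occurs only if $l\le k$, and it is then controlled by \eqref{fill}. This proves \eqref{energy} and completes the induction.

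\smallskip
\emph{Step 4: summation.}
For small $h$, the $z_i$ are Lipschitz on $\R^n$ with compact support in $\Omega$. Let $\omega(h)\to0$ bound the oscillation of $g(\cdot,x)$ on cubes of side $h$. On each $n$-cube meeting $\Omega$, with centre $t_\sigma$, we apply \eqref{energy} to $G=g(t_\sigma,\cdot)+\omega(h)$. We add the results. Each face belongs to at most $2^n$ cubes, so by \eqref{mean} we can choose $\xi$ such that
$$\limsup_i\int_\Omega g(t,z_i)\,r_k(dz_i)\,dt\le C_0\int_{B_{R+1+h\sqrt n}}\big(g(t,w)+2\omega(h)\big)r_k(dw)\,dt .$$
It remains to take $h$ small, and then $i$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lusin}]
Let $\delta>0$. By A2 there are a Lipschitz map $y$ and a compact $K\subset\Omega$ with $y=w$ on $K$ and $\int_{\Omega\setminus K}r_k(dw)<\delta$. We shall use a map of the form
$$\tilde z=z-\phi\,\Theta_\epsilon(z-y),\qquad 0\le\phi\le1,\quad\epsilon\|d\phi\|\le1 .$$
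By \eqref{alg}, there is $\Lambda\ge1$ such that $r_k(dy)\le\Lambda$ and $r_k(d\tilde z)\le\Lambda r_k(dz)$. It depends on $y$, but not on $z$, $\phi$ or $\epsilon$.

Choose an open set $O$ with $K\subset O\subset\Omega$ and $\Lambda\int_{O\setminus K}r_k(dw)<\delta$. Next choose $\phi\in C_c^\infty(O,[0,1])$ equal to $1$ near $K$. Then choose $\epsilon$ so small that $\epsilon\|d\phi\|\le1$ and that $\phi=1$ on the $\epsilon$-neighbourhood of $K$. Let $g_1:\R^n\to[1,\Lambda]$ be continuous, equal to $\Lambda$ on the support of $\phi$ and to $1$ outside $O$. Put
$$g(t,x)=g_1(t)\min\Big(1,\frac{\dist(t,K)+|x-y(t)|}{\epsilon}\Big).$$
Since $g(t,w(t))=0$ on $K$, we have $\int_\Omega g(t,w)r_k(dw)\le2\delta$. Let $z$ be given by Lemma \ref{weight}, and let $A$ be the set where $\dist(t,K)+|z(t)-y(t)|<\epsilon$.

On $A$ we have $\tilde z=y$. On $\Omega\setminus A$ we have $r_k(d\tilde z)\le g(t,z)r_k(dz)$. Thus $\tilde z=w$ on $A\cap K$ and outside $\Omega$, and
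$$\int_{\{\tilde z\ne w\}}r_k(d\tilde z)\le\int_\Omega g(t,z)r_k(dz)+\Lambda|O\setminus K|\le(2C_0+2)\delta .$$
As $r_k\ge1$, the measure of $\{\tilde z\ne w\}$ tends to zero with $\delta$. So does the integral of $r_k(dw)$ on this set.
\end{proof}

\section{A rigid periodic map}\label{rigid}

A map which cannot be approximated by smooth maps need not violate \eqref{Q}, because quite different smooth maps might have almost the same distribution of gradients. We exclude this by adding components whose gradient records the position.

In this section $k=n\ge2$ and $\R^m=\R^n\times\C^n\times\C^{n-1}$, so that $m=5n-2$. Let $\gamma:S^{n-1}\to\R^n$ be smooth. Let $u_\gamma$ be the $2\pi\Z^n$-periodic map given on $[-\pi,\pi]^n$ by $\zeta(|t|)\gamma(t/|t|)$, where $\zeta$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$U(t)=\Big(u_\gamma(t),\ (-ie^{it_p})_{1\le p\le n},\ (-ie^{i(t_1+t_p)})_{2\le p\le n}\Big).$$
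This map is bounded, and smooth outside $2\pi\Z^n$. Since $du_\gamma$ has rank at most $n-1$ near $0$, on $[-\pi,\pi]^n$ we have
\begin{equation}\label{size}
\|dU\|\le C|t|^{-1},\qquad r_n(dU)\le C|t|^{1-n}.
\end{equation}
As $\rho\to0$, the maps $\theta\mapsto U(\rho\theta)$ converge in $C^1(S^{n-1})$ to $(\gamma,c)$, where $c$ is constant. Stokes' theorem therefore gives, for each smooth $(n-1)$-form $\chi$,
\begin{equation}\label{defect}
d(U^*\chi)-U^*d\chi=\Big(\int_{S^{n-1}}(\gamma,c)^*\chi\Big)\sum_{j\in\Z^n}\delta_{2\pi j}\,dt .
\end{equation}

Let $\nu$ be the image by $dU$ of the normalized Lebesgue measure of a period, and let $K$ be the closure of the range of $dU$. Denote by $A_p(v)\in\C$ the coefficient of $dt_p$ in the $p$-th complex row of $v$. If $v\in K$, then $A_p(v)=e^{i\theta_p}$ for some $\theta\in\R^n$, and the complex rows of $v$ are
$$A_p\,dt_p\quad(1\le p\le n),\qquad A_1A_p\,(dt_1+dt_p)\quad(2\le p\le n).$$
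Moreover $v=dU_\theta$, unless $\theta\in2\pi\Z^n$.

Say that $u_\gamma$ is \emph{approximable} if it is the limit in $W^{1,1}(B)$ of smooth maps $y_j$ with $r_n(dy_j)$ equi-integrable.

\begin{lem}\label{rigidity}
Assume that there are $V_j\in C_c^\infty(Q,\R^m)$ such that $\dist(dV_j,K)\to0$ in $L^1(Q)$ and $r_n(dV_j)$ is equi-integrable. Then $u_\gamma$ is approximable.
\end{lem}

\begin{proof}
Tiling $Q$ with small rescaled copies of $V_j$ does not change the distribution of $dV_j$. So we may assume that $V_j\to0$ uniformly. Choose a convex non-decreasing superlinear $\vartheta\ge0$ such that $\vartheta(r_n(dV_j))$ is bounded in $L^1(Q)$. By the weak type estimate for the maximal function, there are points $b_j\in\frac12Q$ and numbers $\epsilon_j\to0$ with the following property. On every cube $b_j+sQ\subset Q$, the mean of $\dist(dV_j,K)$ is at most $\epsilon_j$, and the mean of $\vartheta(r_n(dV_j))$ is at most $C$.

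Consider the modulus of the mean of $A_1(dV_j)$ on $b_j+sQ$. It is continuous in $s$, its limit as $s\to0$ is at least $1-\epsilon_j$, and it is at most $2\|V_j\|_\infty/s$. For large $j$ it therefore equals $\frac12$ at some $s_j$, and $s_j\to0$. Put
$$Z_j(t)=s_j^{-1}V_j(b_j+s_jt)-c_j,$$
with $c_j$ chosen so that $Z_j$ has mean zero on $Q$. On each ball, $Z_j$ and $\vartheta(r_n(dZ_j))$ are bounded in $L^1$ for large $j$, and $\dist(dZ_j,K)\to0$ in $L^1$. By A1, a subsequence generates a pair $(Z,\Gamma)$ on all balls. The measures $\Gamma_t$ are carried by $K$. Set $\alpha_p(t)=\int A_p\,d\Gamma_t$, so that
\begin{equation}\label{half}
\Big|\int_Q\alpha_1\,dt\Big|=\frac12 .
\end{equation}

By A1, the $\Gamma_t$-mean of the exterior product of two rows is the product of their means. By bilinearity, this also holds for complex rows and their conjugates. Let $p\ge2$. The rows $A_1dt_1$ and $A_pdt_p$ give $\int A_1A_p\,d\Gamma_t=\alpha_1\alpha_p$. Pairing their conjugates with the row $A_1A_p(dt_1+dt_p)$, and using $|A_1|=|A_p|=1$, we get
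$$\alpha_p=|\alpha_1|^2\alpha_p,\qquad\alpha_1=|\alpha_p|^2\alpha_1 .$$
Hence $|\alpha_1|=|\alpha_p|\in\{0,1\}$ almost everywhere.

The rows of $dZ$ are closed forms. So each $\alpha_p$ depends only on $t_p$, and $(\partial_1-\partial_p)(\alpha_1\alpha_p)=0$. The common modulus $|\alpha_1(t_1)|=|\alpha_p(t_p)|$ must then be constant, and it equals $1$ by \eqref{half}. Test the identity $\alpha_1'\otimes\alpha_p=\alpha_1\otimes\alpha_p'$ against a function of $t_p$ whose pairing with $\alpha_p$ is $1$. This shows that $\alpha_1'=\mu\alpha_1$ for a constant $\mu$, and then that $\alpha_p'=\mu\alpha_p$. Consequently
$$\alpha_p=e^{i(\lambda t_p+\theta_p)}\qquad(1\le p\le n),$$
with real constants $\lambda$ and $\theta_p$. By \eqref{half}, $\lambda\ne0$.

Since $|A_p|=|\alpha_p|=1$, we have $A_p=\alpha_p$ almost surely for $\Gamma_t$. By the description of $K$, the measure $\Gamma_t$ is thus the Dirac mass at $dU_{\lambda t+\theta}$ for almost all $t$. It follows that $dZ_j\to dU_{\lambda t+\theta}$ locally in measure, and in $L^1_{loc}$ by equi-integrability. Up to additive constants, the first $n$ components of $\lambda Z_j((t-\theta)/\lambda)$ are the required maps $y_j$.
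\end{proof}

\begin{prop}\label{separate}
If $u_\gamma$ is not approximable, there is a quasiconvex $f\ge0$ of order $n$ with
$$\int f\,d\nu<f(0).$$
\end{prop}

\begin{proof}
Put $W_0=\dist(\cdot,K)$ and $W_i=\max(r_n-i,0)$ for $i\ge1$. Then $\int W_0\,d\nu=0$ and $\int W_i\,d\nu\to0$. By Lemma \ref{rigidity}, there is an integer $q$ for which no $V\in C_c^\infty(Q,\R^m)$ satisfies
$$\int_QW_i(dV)\,dt<\int W_i\,d\nu+\frac1q\qquad\text{for all }0\le i\le q .$$
The set of vectors $(\int_QW_i(dV))_{0\le i\le q}$ has convex closure, because rescaled copies of two maps can be placed in any rational proportion of $Q$. This closure misses the open orthant defined by the inequalities above. Separating the two sets, we find a convex combination $W$ of $W_0,\dots,W_q$ such that
$$\inf_V\int_QW(dV)\,dt\ge\int W\,d\nu+\frac1q .$$
Let $f$ be the quasiconvex envelope of $W$. By A5, $0\le f\le W$, and $f(0)$ is the left-hand side.
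\end{proof}

\section{Conclusion}\label{conclusion}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

If $k=1$, the two notions of quasiconvexity agree by density in $W^{1,1}$. So we may assume $k\ge2$ in case (b).

Take a minimizing sequence $u_j$ of finite energy. By A1, a subsequence generates a pair $(u,\Gamma)$ with $u\in\ca(N,M;u_0)$, and
$$\int_N\int L(t,u(t),v)\,d\Gamma_t(v)\,dt\le\inf I .$$
In case (b), each $u_j$ has a thin tail by Lemma \ref{tail}, and Corollary \ref{morrey} allows us to use the second part of Proposition \ref{jensen}. In case (a) we use its first part. Thus, for almost every $t$, each function $f$ in the family whose supremum is $L_{t,u(t)}$ satisfies
$$f(du_t)\le\int f\,d\Gamma_t\le\int L(t,u(t),v)\,d\Gamma_t(v).$$
The exceptional set does not depend on $f$. Taking the supremum and integrating, we get $I(u)\le\inf I$. \qed

\medskip
Let us check that (a) covers the integrands of \cite{BB}. The minors of order at most $k$ of a test map have integral zero, so $k$-affine functions are Cartesian quasiconvex. Suppose that $L_{t,x}$ is $k$-convex, lower semi-continuous and $k$-superlinear. View it as a function on the closed set of all $(v,\dots,\wedge_kv)$, and extend it by $+\infty$. The convex hull of this extension is lower semi-continuous, by superlinearity \cite[Corollary 3.47]{RW}. It agrees with $L_{t,x}$ on that set, by $k$-convexity. Hence $L_{t,x}$ is a supremum of $k$-affine functions.

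\subsection{Proof of Theorem \ref{sharp}}

The ``if'' parts follow from Theorem \ref{main} and the preceding remark. The rest relies on the next lemma.

\begin{lem}\label{none}
Let $W\ge0$ be continuous, and assume that $\int(W(a+dw_0)-W(a))\,dt<0$ for some $a$ and some test map $w_0$. Then the integrand
$$L(t,x,v)=W(v)+\frac{|x-at|}{1-|t|}\,r_k(v)$$
has no minimizer in $\ca(B,\R^m;u_0)$, where $u_0(t)=at$.
\end{lem}

\begin{proof}
Let $u$ be a competitor of finite energy, and let $w=u-at$. We first show that the extension of $w$ by zero is closed on $\R^n$. This does not follow from the trace condition alone.

Take $\phi_R\in C_c^\infty(B,[0,1])$, equal to $1$ on $B_{1-1/R}$, with $\|d\phi_R\|\le C/(1-|t|)$. The maps $w_R=\phi_R\Theta_R(w)$ are closed on $\R^n$. By \eqref{alg} and \eqref{rankone},
$$r_k(dw_R)\le C\Big(1+\frac{|w|}{1-|t|}\Big)r_k(du)\in L^1(B).$$
At almost every point of $B$, $(w_R,dw_R)=(w,dw)$ for large $R$. The claim follows by dominated convergence.

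Given $\delta,s>0$, cover all of $B_{1-\delta}$ except a set of measure $\delta$ by finitely many disjoint closed balls contained in it, with centres $b_i$ and radii $s_i\le s$. The map
$$\tilde u(t)=at+\sum_is_i\,w\big((t-b_i)/s_i\big)$$
is a competitor by Lemma \ref{closed}. Since $\sum s_i^n\le1$,
$$I(\tilde u)\le\int_BW(du)\,dt+C\delta\,W(a)+\frac s\delta\int_B|w|\,r_k(du)\,dt .$$
Letting $s\to0$ and then $\delta\to0$, we see that $\inf I\le\int_BW(du)$ for every competitor $u$ of finite energy.

A minimizer must therefore make the second term of $L$ vanish. It is then equal to $u_0$, and $\inf I=|B|W(a)$. But after rescaling, $w_0$ has compact support in $B$. The competitor $at+w_0$ has finite energy, and it gives $\inf I<|B|W(a)$.
\end{proof}

Suppose that $f\ge0$ violates \eqref{Q} for some $a$ and some test map $w_0$ such that $\Phi(\|a+dw_0\|)$ is locally integrable. Choose a convex non-decreasing superlinear $\vartheta\ge0$ such that $\vartheta(r_k(a+dw_0))$ is locally integrable. For small $\epsilon>0$, Lemma \ref{none} applies to
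$$W(v)=f(v)+\epsilon\vartheta(r_k(v))+\epsilon\Phi(\|v\|).$$
The integrand $P=L-f$ is continuous on $J^1(B,\R^m)$, $k$-convex, $k$-superlinear and at least $\epsilon\Phi(\|v\|)$. So $f$ is not $\Phi$-admissible. The integrability condition is automatic if $\Phi=0$ or if $w_0$ is Lipschitz. This proves the first two assertions.

For the third, we use Section \ref{rigid} in dimension two, with target $\R^8$. Let $c_\pm$ be the unit circles centred at $(\pm1,0)$, viewed as loops based at the origin. Let $\gamma$ be a smooth parametrization of $c_+c_-c_+^{-1}c_-^{-1}$. Every $1$-form has integral zero along $\gamma$, so $U$ is closed by \eqref{defect}.

The map $u_\gamma$ is not approximable, by the following classical argument. If smooth maps $y_j$ converge to it in $W^{1,1}(B)$, then a subsequence converges uniformly on $\partial B_\rho$ for almost every $\rho<1$. Let $D_\pm$ be the discs of radius $\frac12$ centred at $(\pm1,0)$. If $p_\pm\in D_\pm$, the fundamental group of $\R^2\setminus\{p_+,p_-\}$ is free on $c_+$ and $c_-$, so $\gamma$ is not contractible there. For large $j$, the set $y_j(B_\rho)$ must therefore contain $D_+$ or $D_-$. Thus $\int_{B_\rho}|\det dy_j|\ge\pi/4$. As $\rho$ is arbitrarily small, $r_2(dy_j)$ is not equi-integrable.

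Proposition \ref{separate} now gives a quasiconvex $f\ge0$ of order $2$ on $\mL(\R^2,\R^8)$ with $\int f\,d\nu<f(0)$. For general $n\ge2$ and $m\ge8$, we apply $f$ to the upper left $8\times2$ block. The resulting function is quasiconvex by Fubini's theorem. We also regard $U$ as a map $\R^n\to\R^m$ which depends only on $(t_1,t_2)$. It is closed for every $k$: the pull-back of a $2$-form is a closed form $G(t_1,t_2)\,dt_1\wedge dt_2$, and forms of higher degree pull back to zero.

Take $\phi\in C_c^\infty(Q,[0,1])$ equal to $1$ on a cube $Q'$, and consider the test maps $w_s(t)=s\phi(t)U(t/s)$. By \eqref{alg} and periodicity,
$$\limsup_{s\to0}\int_Qf(dw_s)\,dt\le\int f\,d\nu+C|Q\setminus Q'|,$$
with $C$ independent of $\phi$. So some $w_s$ violates \eqref{Q} at $a=0$. By \eqref{size}, $\|dw_s\|\le C/\rho$ on $Q$, where $\rho$ is the distance to a finite union of planes of codimension two. Finally,
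$$\int_0^1\Phi(C/\rho)\,\rho\,d\rho=C^2\int_C^\infty\frac{\Phi(\lambda)}{\lambda^3}\,d\lambda<\infty$$
because \eqref{D} fails. Hence $\Phi(\|dw_s\|)$ is integrable, and $f$ is not $\Phi$-admissible. \qed

\subsection{An example}\label{beyond}

Let $k=n\ge3$ and $m=5n-2$. We construct an integrand covered by Theorem \ref{main}(b) which is not coercive in $W^{1,p}$ for any $p>2$. Nor is it a supremum of sums $P+g$, with $P$ finite and polyconvex, $g$ quasiconvex, and $|g|\le C(1+\|v\|^p)$ for some $p<n$.

In Section \ref{rigid}, take $\gamma(t)=(t_1,t_1t_2,t_3,\dots,t_n)$. On $B$, this polynomial map has Jacobian $t_1$. If $d\chi=x_1\,dx_1\wedge\dots\wedge dx_n$, then
$$\int_{S^{n-1}}\gamma^*\chi=\int_Bt_1^2\,dt\ne0 .$$
By \eqref{defect}, $u_\gamma$ is not closed in $B$. So it is not approximable, by A1. Let $f$ be given by Proposition \ref{separate}, fix $1<q<n/(n-1)$, and put
$$L(v)=f(v)+\epsilon\big(\|v\|^2+r_n(v)^q\big).$$
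This integrand satisfies (b), and it is at most $C(1+\|v\|^2)$ on matrices of rank one. By \eqref{size}, we have $\int L\,d\nu<L(0)$ for small $\epsilon>0$.

On the other hand, $U$ is periodic and belongs to $W^{1,p}_{loc}$ for all $p<n$. Mollification shows that $\int g\,d\nu\ge g(0)$ for each $g$ as above, and that the minors of order less than $n$ have $\nu$-mean zero. So do the minors of order $n$, by \eqref{defect} and because $\int_Bt_1\,dt=0$. Thus $\int(P+g)\,d\nu\ge(P+g)(0)$. This inequality passes to suprema, and $L$ violates it.

\appendix
\section{Quoted results}

\noindent\textbf{A1. Young measures} \cite[Propositions 2, 11, 12 and Theorem 2]{BB}.
Let $u_j\in\ca(N,M;u_0)$, with $\int\vartheta(r_k(du_j))$ bounded for a convex non-decreasing superlinear $\vartheta$. Then there are a subsequence, a map $u\in\ca(N,M;u_0)$, and a measurable family of probability measures $\Gamma_t$ on $\mL(T_tN,T_{u(t)}M)$ with $\iint r_k\,d\Gamma_t\,dt<\infty$, such that
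$$\int_N\int G(t,u(t),v)\,d\Gamma_t(v)\,dt\le\liminf_j\int_NG(t,u_j,du_j)\,dt$$
for each normal integrand $G$ with $G/r_k$ bounded below. We then say that $(u_j)$ \emph{generates} $(u,\Gamma)$. Applied to $\pm G$, this gives convergence when $G$ is a Carath\'eodory integrand with $G/r_k$ bounded. Moreover $\int\wedge_lv\,d\Gamma_t=\wedge_ldu_t$ for $l\le k$ and almost all $t$.

The boundary condition serves only to obtain tightness. For maps from a ball to $\R^m$ it can be replaced by a bound on $u_j$ in $L^1$, and then $u\in\ca$.

\medskip
\noindent\textbf{A2. Lusin approximation} \cite[Section 6.6]{EG}.
If $w\in W^{1,1}(\R^n,\R^m)$ and $\lambda>0$, there is a $C\lambda$-Lipschitz map which agrees with $w$ outside a set of measure at most $C\lambda^{-1}\int_{\{\|dw\|>\lambda\}}\|dw\|$. There are also $C^1$ maps which agree with $w$, together with their differentials, outside sets of arbitrarily small measure.

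\medskip
\noindent\textbf{A3. Isoperimetric inequality} \cite[4.2.10]{Fe}.
For $2\le l\le m$, each compactly supported integral $(l-1)$-cycle $Z$ in $\R^m$ bounds a compactly supported integral current of mass at most $C\,\Ms(Z)^{l/(l-1)}$.

\medskip
\noindent\textbf{A4. White's theorem} \cite{W1}, see also \cite{W2}.
Let $X$ be a compact connected oriented manifold with boundary, of dimension $l\ge3$, and let $b:\partial X\to\R^m$ be Lipschitz. The infimum of the mapping area $\int_X\|\wedge_ldy\|$ over the Lipschitz extensions $y$ of $b$ equals the infimum of $\Ms(T)$ over the integral currents $T$ with $\partial T=b_\#\partial X$. The statement is invariant under bi-Lipschitz changes of $X$, so the corners of our domains do not matter.

\medskip
\noindent\textbf{A5. Quasiconvex envelopes} \cite[Theorem 6.9]{Da}.
If $W\ge0$ is continuous, then
$$f(a)=\inf\Big\{\int_QW(a+dV)\,dt:\ V\in C_c^\infty(Q,\R^m)\Big\}$$
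is continuous and quasiconvex, and $0\le f\le W$.

\end{document}
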